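\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theo}{Theorem}
\newtheorem*{theo*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Crisanti--Sommers Formula for Spherical Spin Glasses\\ with Vector Spins of Extensive Dimension}
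\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ copies of a spherical mixed $p$-spin model in dimension $N$ whose overlap matrix is fixed at $Q$. For bounded $\|Q\|$, bounded fields and uniformly summable inverse temperatures, we prove a variational formula of Crisanti--Sommers type with error $O((\log N/N)^{1/10})$, uniformly in $1\le n\le N$. Odd $p$ are allowed. The entropy in the formula is an $N$-dependent Legendre transform, which also carries the field and the $2$-spin term. When there is no $2$-spin term, we show that the formula for fixed $n$ remains valid up to a further error $O(n/N)$. If in addition the copies are orthogonal, share one mixture and have no field, we compute the limit as $n/N\to\alpha\in(0,1]$. At low temperature this limit lies below the classical value by an amount of exact order $\alpha$.
\end{abstract}

\section{Introduction}

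Crisanti and Sommers \cite{CS} predicted a variational formula for the spherical $p$-spin model. Talagrand \cite{Tal} proved it for even mixtures and W.-K.~Chen \cite{WKChen} for all mixtures. For $n$ copies of an even model with prescribed overlaps, Panchenko and Talagrand \cite{PT} proved a Parisi upper bound. Ko showed in \cite{Ko1} that this bound is sharp, and derived its matrix Crisanti--Sommers form in \cite{Ko2}. Auffinger and Zhou \cite{AZ} took that formula to zero temperature. Recently H.-B.~Chen \cite{HBChen} computed the limit for general non-convex covariances, following his work with Mourrat \cite{CM} on multi-species models.

In these results $n$ is fixed while $N\to\infty$. For a purely quadratic Hamiltonian the partition function is a spherical integral, so one can also take $n=o(N)$, as in Husson and Ko \cite{HK}, or $n$ proportional to $N$, as in Guionnet and Zeitouni \cite{GZ}.

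We treat mixed models in the whole range $1\le n\le N$. Two features of the fixed $n$ theory are lost when $n$ is proportional to $N$. First, the number of constraints is comparable to the dimension $Nn$, so a Lagrange multiplier no longer reduces the reference measure to a Gaussian one. Second, the overlap matrix of two replicas does not concentrate in Frobenius norm. Its $n^2$ entries fluctuate on the scale $N^{-1/2}$, which makes the fluctuation as large as the identity matrix. We prove that the overlap does concentrate in a weaker norm, and that this norm controls all interactions of degree at least three.

\subsection{The Model and the Formula for Fixed $n$}

Let $N\ge3$ and $1\le n\le N$. We write $\la A,B\ra=\tr A^\T B$, $|A|$ for the Frobenius norm, $\|A\|$ for the operator norm, and $\preceq$ for the positive semidefinite order. Let $Q\succeq0$ be an $n\times n$ matrix with unit diagonal. We scale the copies to have length one, so the configuration space is
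\[
\Omega_Q=\{\sigma=(\sigma_1,\dots,\sigma_n)\in\R^{N\times n}:\ \sigma^\T\sigma=Q\}.
\]
The group $O(N)$ acts transitively on $\Omega_Q$. Let $\lambda_Q$ be the invariant probability measure.

Let $g_p\in(\R^N)^{\otimes p}$ be independent standard Gaussian tensors, and let $\beta_p,h\in\R^n$. The Hamiltonian is $H=H_{\le2}+H_{\ge3}$, where
\[
H_{\le2}(\sigma)=\sqrt N\sum_{j\le n}\big(h(j)\la\bm 1,\sigma_j\ra+\beta_2(j)\la g_2,\sigma_j^{\otimes2}\ra\big),\qquad
H_{\ge3}(\sigma)=\sqrt N\sum_{p\ge3}\sum_{j\le n}\beta_p(j)\la g_p,\sigma_j^{\otimes p}\ra .
\]
We assume throughout that
\begin{equation}\label{eq:K}
\|Q\|\le K,\qquad \max_j h(j)^2+\sum_{p\ge2}2^p\max_j\beta_p(j)^2\le K.
\end{equation}
For fixed $n$ the bound on $Q$ is automatic. Unless stated otherwise, $c$ denotes a positive constant that depends only on $K$ and may change from line to line. The free energy is
\[
F_N=\frac1{Nn}\E\log\int e^{H(\sigma)}\,d\lambda_Q(\sigma).
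\]
With $\circ$ denoting Hadamard products and powers, define
\[
\Xi(R)=\frac1n\sum_{p\ge3}\sum_{i,j\le n}\beta_p(i)\beta_p(j)R_{ij}^p,\qquad
\bxi'(R)=n\nabla\Xi(R)=\sum_{p\ge3}p\,\beta_p\beta_p^\T\circ R^{\circ(p-1)} .
\]
Then $\E H_{\ge3}(\sigma)H_{\ge3}(\tilde\sigma)=Nn\,\Xi(\sigma^\T\tilde\sigma)$.

Let $F_\infty$ denote the limit of $F_N$ with $n$, $Q$, $h$ and $(\beta_p)$ held fixed. Suppose that $Q$ is invertible, and that the $\beta_p$ are nonnegative and vanish for odd $p$. The main theorem of \cite{Ko2} then reads
\begin{align}
2nF_\infty+\log\det Q=\inf_{x,\Phi}\Big(&\int_0^n x(t)\big\la\bxi'(\Phi)+2\beta_2\beta_2^\T\circ\Phi+hh^\T,\Phi'\big\ra\,dt\notag\\
&+\log\det(Q-\Phi(t_x))+\int_0^{t_x}\la\hat\Phi^{-1},\Phi'\ra\,dt\Big).\label{eq:Ko}
\end{align}
Here $\Phi$ is a monotone path from $0$ to $Q$ parametrized by its trace, $x$ is a distribution function that first equals $1$ at $t_x$, the matrix $Q-\Phi(t_x)$ is invertible, and $\hat\Phi(t)=\int_t^nx\Phi'$. The term $\log\det Q$ appears because \cite{Ko2} integrates over a thin neighborhood of $\Omega_Q$ without normalizing its mass; see \cite[Section 6]{HBChen}.

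\subsection{The Crisanti--Sommers Formula for All $n\le N$}

A \emph{field path} is a step function $C$ on $[0,1)$ that equals $C_k$ on $[x_{k-1},x_k)$, where
\begin{equation}\label{eq:path}
0=x_0<x_1<\dots<x_r=1,\qquad 0=C_0\preceq C_1\preceq\dots\preceq C_r .
\end{equation}
Let $z_1,\dots,z_r$ be independent $N\times n$ matrices, the rows of $z_k$ being i.i.d.\ with law $\mathcal N(0,N(C_k-C_{k-1}))$. Put $y_k=z_1+\dots+z_k$. Starting from $X_r=\log\int\exp(H_{\le2}(\sigma)+\la y_r,\sigma\ra)\,d\lambda_Q$, define
\begin{equation}\label{eq:rec}
X_k=\frac1{x_k}\log\E_{z_{k+1}}e^{x_kX_{k+1}}\qquad(1\le k\le r-1),
\end{equation}
and set
\[
\psi_N(C)=\frac1n\la C_r,Q\ra-\frac2{Nn}\E X_1 .
\]

An \emph{overlap path} is a nondecreasing function $\pi$ on $[0,1)$ with $0\preceq\pi\preceq Q$. Write $[\pi,C]=\frac1n\int_0^1\la\pi(u),C(u)\ra\,du$. The entropy and the Crisanti--Sommers functional are
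\begin{equation}\label{eq:CS}
\sS_N(\pi)=\sup_C\big([\pi,C]-\psi_N(C)\big),\qquad
\sC_N(\pi)=\frac12\Big(\Xi(Q)-\int_0^1\Xi(\pi(u))\,du+\sS_N(\pi)\Big).
\end{equation}
For $\pi(u)=\Phi(x^{-1}(u))$, the difference $\Xi(Q)-\int\Xi(\pi)$ equals $\frac1n\int x\la\bxi'(\Phi),\Phi'\ra\,dt$, as in \eqref{eq:Ko}. The entropy does not involve $(\beta_p)_{p\ge3}$. Our main result is the following.

\begin{theo}\label{theo:main}
Assume \eqref{eq:K}. For all $N\ge3$ and $1\le n\le N$,
\[
\Big|F_N-\inf_\pi\sC_N(\pi)\Big|\le c\Big(\frac{\log N}N\Big)^{1/10}.
\]
\end{theo}

No convexity of $\Xi$ is assumed, and $Q$ may be singular. Our second result measures the error made by using the formula for fixed $n$.

\begin{theo}\label{theo:fixed}
Assume \eqref{eq:K} and $\beta_2=0$. Then $F_\infty$ exists, and for all $N\ge\max(n,3)$,
\[
|F_N-F_\infty|\le c\,\frac nN+c\Big(\frac{\log N}N\Big)^{1/10}.
\]
\end{theo}

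\begin{rem}
We keep the $2$-spin term inside the entropy because its covariance is not determined by the mean overlap. If $n=N$ and $Q=I$, every overlap matrix $R$ is orthogonal, so $\frac1n\sum_{i,j} R_{ij}^2=1$. Yet $R$ has mean zero at infinite temperature.
\end{rem}

\subsection{The Limit for Orthogonal Copies}

Theorem~\ref{theo:main} is a statement at finite $N$. We do not prove that $\sS_N$ converges along general sequences of constraints. We do identify the limit of the free energy when
\begin{equation}\label{eq:frames}
Q=I,\qquad h=0,\qquad\beta_2=0,\qquad\beta_p(j)=\beta_p\ \text{ for all $j$ and $N$}.
\end{equation}
In this case put $\xi(q)=\sum_{p\ge3}\beta_p^2q^p$. Let $F^\circ$ be the limit free energy of a single copy, which is the classical Crisanti--Sommers value \cite{Tal,WKChen}.

Suppose $n/N\to\alpha\in(0,1]$. For compactly supported probability measures $\mu,\nu$ on $[0,\infty)$, let
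\begin{equation}\label{eq:I}
\cI_\alpha(\mu,\nu;t)=\lim_{N\to\infty}\frac1{Nn}\log\int_{O(N)}\int_{O(n)}e^{Nt\la A,UBV\ra}\,dV\,dU.
\end{equation}
Here $A,B\in\R^{N\times n}$ have bounded operator norms, and their empirical singular value laws tend to $\mu$ and $\nu$. This limit was computed by Guionnet and Huang \cite{GH}. For $a>0$ define
\begin{align*}
\mathcal R_a(\nu)&=\int\Big(\frac{s^2}{2a}-(1-\alpha)\log s\Big)d\nu(s)-\frac\alpha2\iint\log|s^2-s'^2|\,d\nu(s)\,d\nu(s')-c_{a,\alpha},\\
J_a(\mu,\nu)&=\mathcal R_a(\nu)+\int\frac{s^2}{2a}\,d\mu(s)-\cI_\alpha(\mu,\nu;1/a),
\end{align*}
where $c_{a,\alpha}$ is chosen so that $\min\mathcal R_a=0$. Let $\mathcal T$ be the set of scalar step paths with values $0=\tau_1<\tau_2<\dots<\tau_r$ on intervals as in \eqref{eq:path}. For $\tau\in\mathcal T$ put
\[
\psi^\alpha(\tau)=\tau_r-2\sup_{\mu_2,\dots,\mu_r}\Big(\cI_\alpha(\mu_r,\delta_1;1)-\sum_{k=1}^{r-1}\frac1{x_k}J_{\tau_{k+1}-\tau_k}(\mu_k,\mu_{k+1})\Big),
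\]
where $\mu_1=\delta_0$ and the $\mu_k$ are compactly supported.

\begin{theo}\label{theo:frames}
Assume \eqref{eq:K} and \eqref{eq:frames}, and let $n/N\to\alpha\in(0,1]$. Then $F_N$ converges to
\[
F(\alpha)=\frac12\inf_q\Big(\xi(1)-\int_0^1\xi(q(u))\,du+\sup_{\tau\in\mathcal T}\Big(\int_0^1q(u)\tau(u)\,du-\psi^\alpha(\tau)\Big)\Big),
\]
where the infimum is over nondecreasing $q:[0,1)\to[0,1]$. If $F^\circ<\xi(1)/2$, there is a constant $c_\xi>0$, depending only on $\xi$, such that
\begin{equation}\label{eq:gap}
\alpha/c_\xi\le F^\circ-F(\alpha)\le c_\xi\,\alpha\qquad\text{for all }\alpha\in(0,1].
\end{equation}
\end{theo}

\begin{rem}
Under \eqref{eq:frames} we also show that $F_\infty\ge F^\circ-cn^{-1/2}$; see \eqref{eq:framelow}. So whenever $F^\circ$ is below the annealed value, the formula for fixed $n$ fails at every $\alpha>0$, and the term $n/N$ in Theorem~\ref{theo:fixed} has the right order.
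\end{rem}

\subsection{Outline of the Paper}

We follow the scheme that Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM} developed for spins of fixed dimension. A transitive symmetry makes an enriched free energy convex, and concentration of the overlap turns its tangent planes into a variational formula. We quote their convexity theorem in Section~\ref{sec:enriched}, and the two tangent plane arguments in Section~\ref{sec:bounds} are adapted from theirs. We also use the fact that the tilted Gaussian fields are log-concave given the spin. This idea is taken from Aronow and Lopatto \cite{AL} and its developments in \cite{Ho,BM,BCHIM}.

The new step in the proof of Theorem~\ref{theo:main} is in Section~\ref{sec:conc}. There we prove that the overlap concentrates, uniformly in $n\le N$, in the norm
\begin{equation}\label{eq:star}
\|A\|_\star=\frac1n\sum_{i\le n}\max_{j\le n}|A_{ij}| .
\end{equation}
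This norm can be tested with $e^{O(n\log N)}$ matrices, while free energies concentrate at the much larger speed $Nn$. Theorems~\ref{theo:fixed} and~\ref{theo:frames} are proved in Sections~\ref{sec:fixed} and~\ref{sec:frames}. Appendix~\ref{app} collects elementary facts about $\Xi$ and the recursion \eqref{eq:rec}.

\section{The Enriched Free Energy}\label{sec:enriched}

We make two reductions. First, we replace $\bm1$ in $H_{\le2}$ by an independent standard Gaussian vector $g_1$. By rotation invariance, this amounts to multiplying $h$ by $|g_1|/\sqrt N$. Since $|\sigma h|\le c\sqrt n$, it changes $F_N$ and $\psi_N$ by at most $cN^{-1/2}$, uniformly in $C$.

Second, we assume that only finitely many $\beta_p$ are nonzero. Dropping the terms of large degree leaves $\psi_N$ and \eqref{eq:K} intact, and it changes $F_N$ and $\Xi$ by arbitrarily small amounts. Both errors are absorbed in the bounds below.

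For $t\in[0,1]$, run the recursion \eqref{eq:rec} with $H_{\le2}+\sqrt t\,H_{\ge3}$ in place of $H_{\le2}$, and let
\[
f(t,C)=t\,\Xi(Q)+\frac1n\la C_r,Q\ra-\frac2{Nn}\E X_1 .
\]
Then
\begin{equation}\label{eq:ends}
f(0,C)=\psi_N(C),\qquad f(1,0)=\Xi(Q)-2F_N .
\end{equation}

\subsection{The Tilted Measure}

Write $z_k=\sqrt N\,G_k(C_k-C_{k-1})^{1/2}$ with $G_k$ standard Gaussian. Let $g=(g_p)_{p\ge1}$, let $\omega=(g,G_1,\dots,G_r)$, and let $\gamma$ be the law of $\omega$. The exponent in $X_r$ has the form $\la\omega,\varphi(\sigma)\ra$. Its variance is $|\varphi(\sigma)|^2$, so \eqref{eq:K} gives
\begin{equation}\label{eq:phi}
|\varphi(\sigma)|^2\le cNn(1+\|C_r\|).
\end{equation}
Each $X_k$ is a convex function of $\omega$ with Lipschitz constant at most $\sup|\varphi|$, because \eqref{eq:rec} preserves both properties.

Put $w_k=x_k-x_{k-1}$. Let $\bP$ be the law of $(\omega,\sigma)$ with density $e^{W}$ with respect to $\gamma\otimes\lambda_Q$, where
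\begin{equation}\label{eq:W}
W(\omega,\sigma)=\la\omega,\varphi(\sigma)\ra-\sum_{k=1}^rw_kX_k(\omega).
\end{equation}
Under $\bP$, the pair $(g,G_1)$ is Gaussian, each $z_{k+1}$ is tilted by $e^{x_k(X_{k+1}-X_k)}$, and $\sigma$ is then drawn from the Gibbs measure. Let $\cF_k$ be generated by $g,G_1,\dots,G_k$, and define
\[
m_k=\bE[\sigma\mid\cF_k]=\nabla_{y_k}X_k,\qquad P_k=\bE\,m_k^\T m_k .
\]
By Jensen's inequality, $m_k^\T m_k\preceq Q$ and $0\preceq P_1\preceq\dots\preceq P_r\preceq Q$. Let $\pi_{t,C}$ be the overlap path equal to $P_k$ on $[x_{k-1},x_k)$. Let $R_k=\sigma^\T\tilde\sigma$, where $\tilde\sigma$ is a conditionally independent copy of $\sigma$ given $\cF_k$. Then $\bE R_k=P_k$.

An element $O\in O(N)$ acts by $g_p\mapsto O^{\otimes p}g_p$, $G_k\mapsto OG_k$ and $\sigma\mapsto O\sigma$. This action preserves $\bP$. In particular, $\sigma$ has law $\lambda_Q$ under $\bP$.

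\begin{lem}\label{lem:herbst}
If $Z(\omega,\sigma)$ is invariant under $O(N)$ and $L$-Lipschitz in $\omega$, then $\bE e^{s(Z-\bE Z)}\le e^{s^2L^2/2}$ for all $s\in\R$. This remains true if some of the positive $x_k$ coincide.
\end{lem}

\begin{proof}
Since $w_k\ge0$, the function $W$ is concave in $\omega$. So given $\sigma$, the law of $\omega$ has a log-concave density with respect to $\gamma$. The Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{Led} give the inequality conditionally on $\sigma$. By invariance and transitivity, $\bE[Z\mid\sigma]$ is constant.
\end{proof}

\subsection{Convexity and Tangent Planes}

We use the following result, stated here for step paths and after a rescaling.

\begin{theo*}[{\cite[Theorem 1.1]{BCHIM}}]
Let $\nu$ be a compactly supported probability measure on $\R^d$. Let $B$ be a path of $d\times d$ matrices as in \eqref{eq:path}, and let $\chi$ be a bounded measurable function. Apply \eqref{eq:rec}, with $z_k\sim\mathcal N(0,B_k-B_{k-1})$, to
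\[
X_r^\chi=\log\int\exp\Big(\la y_r,s\ra-\frac12\la s,B_rs\ra+\chi(s)\Big)d\nu(s).
\]
Then $B\mapsto\sup_\chi\big(\int\chi\,d\nu-\E X_1^\chi\big)$ is convex.
\end{theo*}

\begin{lem}\label{lem:tangent}
The function $f$ is jointly convex. Its derivative at $(t,C)$ along the segment towards $(t',C')$ is
\begin{equation}\label{eq:deriv}
(t'-t)\sum_{k=1}^rw_k\,\bE\,\Xi(R_k)+[\pi_{t,C},C'-C].
\end{equation}
In particular, $f(t',C')-f(t,C)$ is at least \eqref{eq:deriv}.
\end{lem}

\begin{proof}
Write $H_{\le2}$ and $H_{\ge3}$ as inner products of the Gaussian tensors with vectors $s_1(\sigma)$ and $s_2(\sigma)$. Apply the quoted theorem to the law $\nu$ of $s=(s_1(\sigma),s_2(\sigma),\sqrt N\sigma)$ under $\lambda_Q$. We use the block diagonal path $B=\mathrm{diag}(I,tI,I_N\otimes C)$, which is affine in $(t,C)$.

The map $\chi\mapsto\E X_1^\chi$ is convex. Its derivative at $0$ in the direction $\chi$ is $\bE\chi(s)=\int\chi\,d\nu$, because $\sigma$ has law $\lambda_Q$. Hence the supremum is attained at $\chi=0$, where it equals $\frac{Nn}2f(t,C)$ plus a constant. This proves convexity.

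For the derivative, we may assume that $C$ and $C'$ have the same breakpoints. Indeed, subdividing an interval changes neither $f$ nor \eqref{eq:deriv}. Let $\omega_i$ be a coordinate of $G_j$, or a coordinate of $g$, in which case we put $j=1$. Gaussian integration by parts in \eqref{eq:W} gives
\begin{equation}\label{eq:ibp}
\bE\,\omega_i\varphi_i(\sigma)=\bE\,\varphi_i(\sigma)^2-\sum_{k\ge j}w_k\,\bE\big(\bE[\varphi_i(\sigma)\mid\cF_k]^2\big).
\end{equation}
The left side is the derivative of $\E X_1$ with respect to a factor multiplying $\varphi_i$, taken at the value $1$.

Realize the exponent at the point $u\in(0,1)$ of the segment as $\sqrt{1-u}$ times the exponent for $(t,C)$, plus $\sqrt u$ times an independent exponent for $(t',C')$. Summing \eqref{eq:ibp} over the coordinates gives
\[
\frac2{Nn}\frac d{du}\E X_1=(t'-t)\Big(\Xi(Q)-\sum_kw_k\bE\,\Xi(R_k)\Big)+\frac1n\Big(\la C'_r-C_r,Q\ra-\sum_kw_k\la C'_k-C_k,P_k\ra\Big).
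\]
The right side is continuous up to $u=0$, which yields \eqref{eq:deriv}.
\end{proof}

\section{Concentration of the Overlap}\label{sec:conc}

For an integer $r\ge2$, put
\[
\eps=\Big(\frac{\log N}N\Big)^{1/2},\qquad a=r^{-3/2},\qquad\kappa_r=r^{-1/2}+r^{3/4}\eps^{1/2}.
\]
This section proves the following estimate for the norm \eqref{eq:star}.

\begin{lem}\label{lem:conc}
Let $t\in[0,1]$ and $x_k=k/r$. Suppose that $C_{k+1}-C_k\succeq aI$ for $1\le k<r$, and that $C_r\preceq\bxi'(Q)+I$. Then
\[
\frac1r\sum_{k=1}^r\bE\|R_k-P_k\|_\star\le c\kappa_r .
\]
\end{lem}

Fix $1\le k<r$, and write $x=x_k$, $v=Na$ and $d_k=\frac1n\tr(P_{k+1}-P_k)$. Since $(m_k)$ is a martingale, $\bE|m_{k+1}-m_k|^2=nd_k$. We first compare $R_k$ with $m_k^\T m_k$, and then compare $m_k^\T m_k$ with $P_k$.

\subsection{Splitting an Increment}

Let $0\preceq E\preceq I$. By the lower bound on the increments we can write $z_{k+1}=z'+z''$, where $z'=\sqrt v\,GE^{1/2}$ with $G$ standard Gaussian, and $z''$ is an independent Gaussian matrix. Put
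\[
X^E=\frac1x\log\E_{z''}e^{xX_{k+1}},\qquad\text{so that}\qquad X_k=\frac1x\log\E_{z'}e^{xX^E}.
\]
This is a recursion of the same kind, in which the parameter $x$ occurs twice. We still write $\bP$ for its tilted measure, since the law of $(g,z_1,\dots,z_r,\sigma)$ is unchanged. Lemma~\ref{lem:herbst} and \eqref{eq:phi} apply to it.

\subsection{Fluctuations Around the Conditional Mean}

\begin{lem}\label{lem:thermal}
We have $\bE\|R_k-m_k^\T m_k\|_\star\le c\sqrt{d_k}+c\eps/(x\sqrt a)$.
\end{lem}

\begin{proof}
Take $E=I$ and condition on $\cF_k$. We show that $\hat\sigma=z'/(xv)$ estimates $\sigma$ accurately in each fixed direction.

Fix $u\in\R^{N\times n}$. Adding $u$ to the field changes $X_r$ by the logarithm of the Gibbs average of $e^{\la u,\sigma\ra}$. All parameters of the recursion after $z'$ lie in $[x,1]$. So Jensen's inequality and Proposition~\ref{prop:rec}(a) give
\[
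\bE\big[e^{x\la u,\sigma\ra}\mid\cF_k,z'\big]\le e^{x(X^I(z'+u)-X^I(z'))}.
\]
The conditional density of $z'$ is $e^{x(X^I(z)-X_k)}\gamma_v(z)$, where $\gamma_v$ is the Gaussian density with variance $v$ in each entry. Since $e^{-\la u,z\ra/v}\gamma_v(z)=e^{|u|^2/2v}\gamma_v(z+u)$, we obtain
\begin{equation}\label{eq:subg}
\bE\big[e^{x\la u,\sigma-\hat\sigma\ra}\mid\cF_k\big]\le e^{|u|^2/2v}\int e^{x(X^I(z+u)-X_k)}\gamma_v(z+u)\,dz=e^{|u|^2/2v}.
\end{equation}

Let $V\in\R^{N\times n}$ be fixed, with $V^\T V\preceq Q$. Its columns have length at most one. By \eqref{eq:subg}, each entry of $V^\T(\sigma-\hat\sigma)$ is sub-Gaussian with variance parameter $1/(x^2v)$. Therefore
\[
\bE\Big[\max_{i,j}\big|(V^\T(\sigma-\hat\sigma))_{ij}\big|\ \Big|\ \cF_k\Big]\le\frac{\sqrt{2\log(2n^2)}}{x\sqrt v}\le\frac{c\eps}{x\sqrt a}.
\]
Since $m_{k+1}=\bE[\sigma\mid\cF_k,z',z'']$, Jensen's inequality gives the same bound with $m_{k+1}$ in place of $\sigma$. Subtracting, we get twice this bound for $V^\T(\sigma-m_{k+1})$.

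The norm $\|A\|_\star$ is at most $\max_{i,j}|A_{ij}|$ and at most $|A|/\sqrt n$. Also $\|V\|\le\sqrt K$. Hence
\[
\bE\big[\|V^\T(\sigma-m_k)\|_\star\mid\cF_k\big]\le\frac{c\eps}{x\sqrt a}+\frac c{\sqrt n}\,\bE\big[|m_{k+1}-m_k|\mid\cF_k\big],
\]
and the same holds for the transposed matrix. Now write
\[
R_k-m_k^\T m_k=(\sigma-m_k)^\T\tilde\sigma+m_k^\T(\tilde\sigma-m_k).
\]
Apply the bound to the first term with $V=\tilde\sigma$, using conditional independence, and to the second term with $V=m_k$.
\end{proof}

\subsection{Fluctuations of the Conditional Mean}

\begin{lem}\label{lem:mean}
We have $\bE\|m_k^\T m_k-P_k\|_\star^2\le cd_k+c\eps/(xa)$.
\end{lem}

\begin{proof}
For $0\preceq E\preceq I$, let $Y_E=\bE[X^E-X_k\mid\cF_k]$. These variables are $\cF_k$-measurable, so they are defined on one probability space for all $E$. We claim that
\begin{equation}\label{eq:YE}
Y_E\ge\frac{xv}2\la E,m_k^\T m_k\ra\quad\text{a.s.},\qquad\bE Y_E\le\frac{xv}2\la E,P_{k+1}\ra .
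\end{equation}

To see this, let $z'(s)=\sqrt v\,B_sE^{1/2}$ for $s\in[0,1]$, where $B$ is a matrix Brownian motion. Put
\[
X(s)=\frac1x\log\E\big[e^{xX_{k+1}}\mid\cF_k,B_{[0,s]}\big].
\]
Then $X(0)=X_k$ and $X(1)=X^E$. The gradient of $X(s)$ in the field is the bounded $\bP$-martingale $m(s)=\bE[m_{k+1}\mid\cF_k,B_{[0,s]}]$. Since $e^{xX(s)}$ is a martingale before the tilt, It\^o's formula gives
\[
dX(s)=\la m(s),dz'(s)\ra-\frac{xv}2\la E,m(s)^\T m(s)\ra\,ds .
\]
By Girsanov's theorem, $z'(s)$ has drift $xv\,m(s)E$ under $\bP$. Thus
\[
Y_E=\frac{xv}2\int_0^1\bE\big[\la E,m(s)^\T m(s)\ra\mid\cF_k\big]\,ds .
\]
The function $m\mapsto\la E,m^\T m\ra$ is convex, so \eqref{eq:YE} follows from Jensen's inequality.

The function $X^E-X_k$ is invariant and $c\sqrt{Nn}$-Lipschitz. By Lemma~\ref{lem:herbst} and Jensen's inequality, $Y_E-\bE Y_E$ is sub-Gaussian with variance parameter $cNn$. So for any finite deterministic family $\mathcal E$ of matrices $0\preceq E\preceq I$, \eqref{eq:YE} gives
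\begin{equation}\label{eq:union}
\bE\max_{E\in\mathcal E}\la E,m_k^\T m_k-P_{k+1}\ra\le\frac2{xv}\,\bE\max_{E\in\mathcal E}(Y_E-\bE Y_E)\le\frac{c\sqrt{Nn\log|\mathcal E|}}{xv}.
\end{equation}

Let $\mathcal E$ consist of the matrices
\[
E_S=\frac12I+\frac1{4K}(S+S^\T),
\]
where $\|S\|\le K$, each row of $S$ has at most one nonzero entry, and all entries of $S$ lie in $N^{-1}\mathbb Z\cap[-2,2]$. Then $0\preceq E_S\preceq I$ and $|\mathcal E|\le(n(4N+1))^n$. The right side of \eqref{eq:union} is therefore at most $cn\eps/(xa)$.

The matrix $A=m_k^\T m_k-P_k$ is symmetric, has entries in $[-2,2]$, and satisfies $\|A\|\le K$. In each row of $A$, keep one entry of largest modulus and round it towards zero to a multiple of $1/N$. Set the other entries to zero, and call the result $S$. The columns of $S$ have disjoint supports and length at most $K$, so $\|S\|\le K$. Moreover,
\[
\la S,A\ra\ge\sum_i\max_jA_{ij}^2-\frac{2n}N\ge n\|A\|_\star^2-\frac{2n}N .
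\]
On the other hand,
\[
\frac12\tr A+\frac1{2K}\la S,A\ra=\la E_S,A\ra\le\max_{E\in\mathcal E}\la E,m_k^\T m_k-P_{k+1}\ra+nd_k .
\]
Take expectations, and use $\bE\tr A=0$ and $1/N\le\eps/(xa)$.
\end{proof}

\subsection{Summary of the Proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We always have $\|R_k-P_k\|_\star\le2$. Since $a\le1$, Lemmas~\ref{lem:thermal} and~\ref{lem:mean} then give
\[
\bE\|R_k-P_k\|_\star\le c\sqrt{d_k}+c\Big(\frac\eps{x_ka}\Big)^{1/2}\qquad(1\le k<r).
\]
Now $\sum_kd_k\le1$ and $\frac1r\sum_kx_k^{-1/2}\le2$, while the term $k=r$ contributes at most $2/r$. The average is thus at most $cr^{-1/2}+c(\eps/a)^{1/2}=c\kappa_r$.
\end{proof}

\section{The Lower and Upper Bounds of the Free Energy}\label{sec:bounds}

Define
\[
\sP_N(\pi,C)=\frac12\Big(\Xi(Q)-\int_0^1\Xi(\pi)+[\pi,C]-\psi_N(C)\Big),
\]
so that $\sC_N(\pi)=\sup_C\sP_N(\pi,C)$. Call a field path an \emph{$r$-path} if $x_k=k/r$ and $C_r\preceq\bxi'(Q)+I$. Let $C^a$ be the $r$-path with values $C^a_k=kaI$. Every overlap path satisfies $0\le[\pi,C^a]\le ra\le\kappa_r$.

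By Proposition~\ref{prop:xi}(b), $\Xi$ is Lipschitz for $\|\cdot\|_\star$ on overlap matrices. So if $(t,C)$ satisfies the assumptions of Lemma~\ref{lem:conc}, then Lemma~\ref{lem:tangent} gives
\begin{equation}\label{eq:plane}
f(t',C')\ge f(t,C)+(t'-t)\int_0^1\Xi(\pi_{t,C})+[\pi_{t,C},C'-C]-c\kappa_r
\end{equation}
for every $t'\in[0,1]$ and every field path $C'$.

\subsection{The Lower Bound}

\begin{lem}\label{lem:lower}
The path $\pi=\pi_{1,C^a}$ satisfies $F_N\ge\sC_N(\pi)-c\kappa_r$.
\end{lem}

\begin{proof}
By \eqref{eq:deriv}, $f(1,C^a)\ge f(1,0)$. Apply \eqref{eq:plane} at $(1,C^a)$ with $t'=0$. For every field path $C'$ we get
\[
\psi_N(C')\ge f(1,0)-\int_0^1\Xi(\pi)+[\pi,C']-c\kappa_r .
\]
By \eqref{eq:ends}, this says that $F_N\ge\sP_N(\pi,C')-c\kappa_r$.
\end{proof}

\subsection{The Upper Bound}

\begin{lem}\label{lem:upper}
For every overlap path $\pi$ there is an $r$-path $C$ such that $F_N\le\sP_N(\pi,C)+c\kappa_r$.
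\end{lem}

\begin{proof}
Replace $\pi$ by its averages over the intervals $[\frac{k-1}r,\frac kr)$. This does not change $[\pi,C]$ for $r$-paths $C$. Since $\pi$ and $\Xi$ are monotone (Proposition~\ref{prop:xi}(a)), it changes $\int\Xi(\pi)$ by at most $\Xi(Q)/r$. So we may assume that $\pi$ is constant on these intervals.

Consider the paths $C^a+\Gamma$, where $\Gamma$ is an $r$-path with $\Gamma_r\preceq\bxi'(Q)$. They form a compact convex set of $r$-paths, all of which satisfy the assumptions of Lemma~\ref{lem:conc}. Let $C$ minimize $\psi_N(C)-[\pi,C]$ on this set, and put $P=\pi_{0,C}$. By \eqref{eq:deriv},
\[
[P-\pi,\,C^a+\Gamma-C]\ge0\qquad\text{for every such }\Gamma .
\]
By Proposition~\ref{prop:xi}(a), the path $\Gamma=\int_0^1\bxi'((1-s)\pi+sP)\,ds$ is an allowed choice. For this choice,
\[
\int_0^1\Xi(P)-\int_0^1\Xi(\pi)=[P-\pi,\Gamma]\ge[P-\pi,C]-\kappa_r .
\]
Now apply \eqref{eq:plane} at $(0,C)$ with $(t',C')=(1,0)$:
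\[
f(1,0)\ge\psi_N(C)+\int_0^1\Xi(P)-[P,C]-c\kappa_r\ge\psi_N(C)+\int_0^1\Xi(\pi)-[\pi,C]-c\kappa_r .
\]
The claim follows from \eqref{eq:ends}.
\end{proof}

\subsection{Summary of the Proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $|F_N-\inf_\pi\sC_N(\pi)|\le c\kappa_r$ for every $r\ge2$. For $r=\lceil\eps^{-2/5}\rceil$ we have $\kappa_r\le c\eps^{1/5}=c(\log N/N)^{1/10}$.
\end{proof}

\section{Comparison with the Formula for Fixed $n$}\label{sec:fixed}

In this section $\beta_2=0$. We compare $\psi_N$ with the Gaussian expression that appears in the Parisi functional of \cite{PT,Ko1}. For a field path $C$, put $\tilde C_k=Q^{1/2}(C_k+hh^\T)Q^{1/2}$ for $k\ge1$. For a symmetric matrix $\Lambda$, put $\Lambda_r=\Lambda$ and $\Lambda_k=\Lambda_{k+1}-x_k(\tilde C_{k+1}-\tilde C_k)$. On the set where $\Lambda_1$ is positive definite, let
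\[
\mathcal G(\Lambda)=\frac12\Big(\tr\Lambda-n-\log\det\Lambda+\sum_{k=1}^{r-1}\frac1{x_k}\log\frac{\det\Lambda_{k+1}}{\det\Lambda_k}+\la\Lambda_1^{-1},\tilde C_1\ra\Big).
\]
Define $\psi_\infty(C)=\frac1n\la C_r,Q\ra-\frac2n\inf_\Lambda\mathcal G(\Lambda)$. This quantity does not depend on $N$.

\begin{lem}\label{lem:polar}
If $C_r\preceq\bxi'(Q)+I$, then $|\psi_N(C)-\psi_\infty(C)|\le cn/N$.
\end{lem}

\begin{proof}
Write $\sigma=UQ^{1/2}$, where $U$ has law $\lambda_I$, and merge the Gaussian external field into $z_1$. Then $\E X_1=N\,\Psi(\tilde C)$, where $N\,\Psi$ denotes the value of $\E X_1$ for the constraint $I$ and the zero Hamiltonian. We have $\tr\tilde C_r\le cn$, and we must show that $|\Psi(\tilde C)-\inf\mathcal G|\le cn^2/N$.

Let $S$ be a standard Gaussian $N\times n$ matrix, with polar decomposition $S=\sqrt N\,UT$. The factor $U$ has law $\lambda_I$ and is independent of $T$. We have $\E T^2=I$, and $\E T=bI$ for some $b\le1$. Since $\frac1n\E\tr T^4=1+\frac{n+1}N$, H\"older's inequality gives $b^2(1+\frac{n+1}N)\ge1$. Hence $1-b\le1-b^2\le2n/N$.

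\emph{Upper bound.} By Jensen's inequality in $T$,
\begin{equation}\label{eq:jensenT}
\log\E_S\exp\Big(\frac{\la y,S\ra}{\sqrt N}-\frac12\la\Lambda-I,S^\T S-NI\ra\Big)\ge\log\E_Ue^{b\la y,U\ra}.
\end{equation}
The left side is a sum over the rows of $y$ of quadratic functions. Apply \eqref{eq:rec} to it with the path $\tilde C$, and average over $z_1$. Gaussian integration gives $N\mathcal G(\Lambda)$. Thus $\Psi(b^2\tilde C)\le\inf\mathcal G$. By \eqref{eq:deriv},
\[
|\Psi(\tilde C)-\Psi(b^2\tilde C)|\le(1-b^2)\tr\tilde C_r\le cn^2/N .
\]

\emph{Lower bound.} Since $x_k\le1$, we have $2\mathcal G(\Lambda)\ge\tr\Lambda_1-n-\log\det\Lambda_1$. So $\mathcal G$ has an interior minimizer $\Lambda$. Let $\nu$ be the tilted law of $(z_1,\dots,z_r,S)$ for the left side of \eqref{eq:jensenT} at this $\Lambda$. Under $\nu$ the rows are i.i.d.\ centered Gaussian vectors. The equation $\nabla\mathcal G(\Lambda)=0$ reads $\E_\nu S^\T S=NI$, so $S$ is still standard Gaussian under $\nu$. The equality case of Proposition~\ref{prop:rec}(b) gives
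\[
N\mathcal G(\Lambda)=\frac{\E_\nu\la y_r,S\ra}{\sqrt N}-\sum_{k<r}\frac{\KL_k}{x_k}-\KL_S .
\]
Here $\KL_k$ is the mean relative entropy of $z_{k+1}$ given $z_1,\dots,z_k$, and $\KL_S$ is that of $S$ given all the fields.

Now use the polar factor $U$ of $S$ as a trial spin in Proposition~\ref{prop:rec}(b). Relative entropy does not increase under the map $S\mapsto U$, so
\[
N\,\Psi(\tilde C)\ge\E_\nu\la y_r,U\ra-\sum_{k<r}\frac{\KL_k}{x_k}-\KL_S .
\]
Gaussian regression gives $\E_\nu[y_r\mid S]=\sqrt N\,SB$ for a deterministic $n\times n$ matrix $B$. Therefore
\[
N^{-1/2}\E_\nu\la y_r,S\ra=N\tr B,\qquad\E_\nu\la y_r,U\ra=N\,\E\tr(B^\T T)=bN\tr B .
\]
Integration by parts as in \eqref{eq:ibp} shows that $\tr B\le\tr\tilde C_r$. Hence
\[
\Psi(\tilde C)\ge\inf\mathcal G-(1-b)\tr\tilde C_r\ge\inf\mathcal G-cn^2/N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:fixed}]
Let $N_1,N_2\ge N$, and in each dimension choose $r$ as in the proof of Theorem~\ref{theo:main}. Take $\pi$ from Lemma~\ref{lem:lower} in dimension $N_1$. Then take $C$ from Lemma~\ref{lem:upper} in dimension $N_2$. By Lemma~\ref{lem:polar},
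\[
F_{N_2}\le\sP_{N_2}(\pi,C)+c\eps^{1/5}\le\sP_{N_1}(\pi,C)+c\frac nN+c\eps^{1/5}\le F_{N_1}+c\frac nN+c\eps^{1/5}.
\]
The roles of $N_1$ and $N_2$ can be exchanged. So $(F_N)$ is a Cauchy sequence, and the stated bound follows.
\end{proof}

\section{Orthogonal Copies}\label{sec:frames}

We now assume \eqref{eq:frames} and prove Theorem~\ref{theo:frames}. For a scalar path $\tau$ we write $\psi_N(\tau)=\psi_N(\tau I)$. By \eqref{eq:deriv}, this function is $1$-Lipschitz in $L^1$.

\subsection{The Limit of the Recursion}

We use two results on random matrices.

The first is \cite[Theorem 1.1]{GH}. It shows that the limit \eqref{eq:I} exists when the symmetrizations of $\mu$ and $\nu$ have finite logarithmic energy and integrate $\log|s|$. Let $W_1$ be the Wasserstein distance. The expression under the limit in \eqref{eq:I} is $t\|A\|$-Lipschitz, for $W_1$, in the singular value law of $B$. The same holds with $A$ and $B$ exchanged. By approximation, the limit therefore exists whenever $\|A\|$ is bounded and both laws converge in $W_1$.

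The second is the large deviation principle for Wishart matrices \cite{HP}. Let $Z\in\R^{N\times n}$ have i.i.d.\ $\mathcal N(0,a/N)$ entries. Its empirical singular value law satisfies a large deviation principle in the weak topology, with speed $Nn$ and good rate function $\mathcal R_a$. For large $L$ we have $\mathbb P(|Z|^2>Ln)\le e^{-LNn/4a}$, so the principle also holds in $W_1$.

\begin{lem}\label{lem:limit}
If $n/N\to\alpha\in(0,1]$, then $\psi_N(\tau)\to\psi^\alpha(\tau)$ for every $\tau\in\mathcal T$.
\end{lem}

\begin{proof}
Let $u_k^N(A)$ be the value of $X_k/(Nn)$ at $y_k=NA$. It depends only on the singular value law $\mu_A$ of $A$. Its gradient is $m_k/n$ and $\|m_k\|\le1$, so it is $1$-Lipschitz in $\mu_A$ for $W_1$.

We show by backward induction that $u_k^N(A)$ has a limit $u_k(\mu)$ whenever $\mu_A\to\mu$ in $W_1$. By the Lipschitz bound it suffices to treat bounded $\|A\|$. For $k=r$ the limit is $\cI_\alpha(\mu,\delta_1;1)$.

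For $k<r$, take $Z$ as above with $a=\tau_{k+1}-\tau_k$. The law of $A+Z$ has density $\exp(N\la A,Z\ra/a-N|A|^2/2a)$ with respect to that of $Z$. Averaging over the singular vectors of $Z$ gives
\[
e^{Nn\,x_ku_k^N(A)}=\E\exp\Big(Nn\Big(x_ku_{k+1}^N(Z)+\cI^N(A,Z;1/a)-\frac{|A|^2}{2an}\Big)\Big),
\]
where $\cI^N$ is the expression under the limit in \eqref{eq:I}. The functions of $\mu_Z$ in the exponent are uniformly Lipschitz and converge, so they converge uniformly on compact sets. They grow at most linearly in $|Z|/\sqrt n$, so the moment condition in Varadhan's lemma holds. That lemma gives
\[
u_k(\mu)=\sup_\nu\Big(u_{k+1}(\nu)-\frac1{x_k}J_a(\mu,\nu)\Big).
\]
The supremum can be restricted to compactly supported $\nu$. Indeed, suppose $\mathcal R_a(\nu)<\infty$, and condition $\nu$ on $[0,L]$. As $L\to\infty$ these laws converge to $\nu$ in $W_1$, and their rates converge by dominated convergence.

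Since $\tau_1=0$, we have $\E X_1/(Nn)\to u_1(\delta_0)$. This is the claim.
\end{proof}

\subsection{The Limit of the Free Energy}

The model is invariant under permutations of the copies. So each value of the path $\pi$ in Lemma~\ref{lem:lower} has equal diagonal entries and equal off-diagonal entries. The latter are at most $(n-1)^{-1/2}$ in modulus, because $\|\pi\|\le1$. Let $q_N=\frac1n\tr\pi$. Proposition~\ref{prop:xi}(b) and Lemma~\ref{lem:lower} give, for every scalar field path $\tau$,
\begin{equation}\label{eq:scalarlow}
2F_N\ge\xi(1)-\int\xi(q_N)+\int q_N\tau-\psi_N(\tau)-c\kappa_r-cn^{-1/2}.
\end{equation}
Fix $r$, and pass to a subsequence that realizes $\liminf F_N$ and along which $q_N$ converges. Apply Lemma~\ref{lem:limit} to each $\tau\in\mathcal T$, and then take the supremum over $\tau$. This gives $\liminf F_N\ge F(\alpha)-cr^{-1/2}$.

Conversely, fix $q$ and apply Lemma~\ref{lem:upper} to $\pi=qI$. The function $\psi_N$ is convex and invariant under $C\mapsto VCV^\T$ for $V\in O(n)$. Averaging over $V$, we may replace $C$ by $\tau_NI$, where $\tau_N=\frac1n\tr C$. Thus
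\[
2F_N\le\xi(1)-\int\xi(q)+\int q\tau_N-\psi_N(\tau_N)+c\kappa_r .
\]
For fixed $r$, the paths $\tau_N$ lie in a compact subset of the $L^1$ closure of $\mathcal T$. Lemma~\ref{lem:limit} and the Lipschitz bound on $\psi_N$ therefore give
\[
\limsup_N2F_N\le\xi(1)-\int\xi(q)+\sup_{\tau\in\mathcal T}\Big(\int q\tau-\psi^\alpha(\tau)\Big)+cr^{-1/2}.
\]
Minimizing over $q$ and letting $r\to\infty$ proves that $F_N\to F(\alpha)$.

\subsection{The Distance to the Classical Value}

It remains to prove \eqref{eq:gap}. From now on, constants depend on $\xi$ but not on $\alpha$. Let $\psi_M^\circ$ denote the function $\psi$ for a single copy in dimension $M$.

\begin{proof}[Proof of the upper bound in \eqref{eq:gap}]
For a scalar field path, $\mathcal G$ is invariant under conjugation. It is also convex, because the left side of \eqref{eq:jensenT} is convex in $\Lambda$ and \eqref{eq:rec} preserves convexity. So $\mathcal G$ has a scalar minimizer, and $\psi_\infty(\tau I)$ does not depend on $n$. Lemma~\ref{lem:polar} then gives $|\psi_N(\tau)-\psi_M^\circ(\tau)|\le cn/N+c/M$ whenever $\tau\le\xi'(1)+1$.

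Choose $r$ in each dimension as in the proof of Theorem~\ref{theo:main}. Apply Lemma~\ref{lem:upper} to a single copy in dimension $M$, with overlap path $q_N$. Insert the resulting $\tau$ into \eqref{eq:scalarlow}, and let $M\to\infty$. We obtain
\begin{equation}\label{eq:framelow}
F_N\ge F^\circ-c\big(n/N+n^{-1/2}+\eps^{1/5}\big)\qquad(2\le n\le N).
\end{equation}
In particular, $F(\alpha)\ge F^\circ-c\alpha$.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:gap}]
Define $\eta\in(0,1/3]$ by $2F^\circ=\xi(1)-3\eta\,\xi'(1)$. Put $M=Nn$ and $\theta(q)=q\xi'(q)-\xi(q)\ge0$. Throughout, $N$ is large.

\emph{Step 1: a common field path.} Take $q$ from Lemma~\ref{lem:lower} for a single copy in dimension $M$, with $r$ as in the proof of Theorem~\ref{theo:main}. Put $\tau=\xi'(q)$. Then
\begin{equation}\label{eq:sph}
2F^\circ\ge\xi(1)+\int\theta(q)-\psi_M^\circ(\tau)-o(1).
\end{equation}
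For the $n$ orthogonal copies, invariance under $O(n)$ shows that $\pi_{0,\tau I}=\tilde qI$ for a scalar path $\tilde q$. By Lemma~\ref{lem:tangent}, $\sS_N(\tilde qI)=\int\tilde q\tau-\psi_N(\tau)$. Since $\xi$ is convex on $[0,1]$, we have $\tilde q\,\xi'(q)-\xi(\tilde q)\le\theta(q)$. So Theorem~\ref{theo:main} gives
\[
2F_N\le\xi(1)+\int\theta(q)-\psi_N(\tau)+o(1).
\]
It therefore suffices to prove that $\psi_N(\tau)\ge\psi_M^\circ(\tau)+\alpha/c$.

Realize the single copy on the sphere $\{|\sigma|^2=n\}$ in $\R^{N\times n}$, which contains $\Omega_I$. Both recursions then use the same fields $z_k$. Let $X_k^\circ$, $m_k^\circ$, $W^\circ$ and $\bP_0$ refer to the sphere, and let $q^\circ$ be its overlap path $\pi_{0,\tau}$.

Since $\psi_M^\circ(0)=0$, Lemma~\ref{lem:tangent} and \eqref{eq:sph} give
\[
\xi'(1)\int q^\circ\ge\int q^\circ\tau\ge\psi_M^\circ(\tau)\ge2\eta\,\xi'(1).
\]
As $q^\circ$ is nondecreasing and at most $1$, it follows that $q^\circ(1-\eta)\ge\eta$. Fix $k$ with $x_{k-1}\le1-\eta<x_k$. Then $\bE_0|m_k^\circ|^2\ge\eta n$, and in particular $\tau_k>0$.

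\emph{Step 2: the field is correlated with the spin.} Put $\hat y=\sqrt n\,y_k/|y_k|$ and $\rho=\la\hat y,\sigma\ra/n$. The function $X_k^\circ$ is radial and convex, so its gradient $m_k^\circ$ is a nonnegative multiple of $y_k$. Hence $\bE_0\rho=\bE_0|m_k^\circ|/\sqrt n\ge\eta$.

The matrix $Y=y_k/\sqrt{N\tau_k}$ is a linear $1$-Lipschitz function of $\omega$, and it is standard Gaussian under $\gamma$. Since $|\nabla_\omega W^\circ|\le c\sqrt M$, integration by parts gives
\[
M\le\bE_0|Y|^2+c\sqrt M\,\bE_0|Y| .
\]
Lemma~\ref{lem:herbst}, for the group $O(M)$, applies with $L=1$ to both $|Y|$ and $\la Y,\sigma\ra/\sqrt n$. In particular $|Y|$ has variance at most $1$, so $\bE_0|Y|\ge\sqrt M/c$. The ratio of the two quantities is $\rho$. It is thus within $\eta/8$ of a constant, outside an event of probability $e^{-M/c}$. Since $\bE_0\rho\ge\eta$, we conclude that
\begin{equation}\label{eq:rho}
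\bP_0(\rho<\eta/2)\le e^{-M/c}.
\end{equation}

\emph{Step 3: the field detects the constraint.} Let $\bP_1$ be the law obtained by drawing $\sigma$ from $\lambda_I$, and then drawing $\omega$ from the density $e^{W^\circ(\cdot,\sigma)}$ with respect to $\gamma$. This density is the conditional law of $\omega$ given $\sigma$ under $\bP_0$. By invariance, $\rho$ has the same law under $\bP_0$ and $\bP_1$. Under $\bP_0$, the matrix $\hat y$ is uniform on the sphere. Under $\bP_1$, given $(\rho,\sigma)$,
\[
\hat y=\rho\sigma+\sqrt{1-\rho^2}\,\zeta,
\]
where $\zeta$ is uniform on the sphere of radius $\sqrt n$ in the hyperplane orthogonal to $\sigma$.

Up to an error whose Frobenius norm tends to $0$ in probability, $\zeta$ is a matrix $Z$ with i.i.d.\ $\mathcal N(0,1/N)$ entries. With $Z$ in place of $\zeta$,
\[
\hat y^\T\hat y-I=\rho\sqrt{1-\rho^2}\,(\sigma^\T Z+Z^\T\sigma)+(1-\rho^2)(Z^\T Z-I).
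\]
Hence, in probability and uniformly in $(\rho,\sigma)$,
\[
\frac1n|\hat y^\T\hat y-I|^2\to\alpha\big(2\rho^2(1-\rho^2)+(1-\rho^2)^2\big)=\alpha(1-\rho^4).
\]
Under $\bP_0$ the corresponding limit is $\alpha$. In both cases $\|\hat y\|\le4$ with probability tending to one. Define
\begin{align*}
A_0&=\{y:\ \|y\|\le4,\ |y^\T y-I|^2\ge\alpha n(1-\eta^4/64)\},\\
A_1&=\{y:\ \|y\|\le4,\ |y^\T y-I|^2\le\alpha n(1-\eta^4/32)\}.
\end{align*}
The map $y\mapsto y^\T y$ is $8$-Lipschitz on $\{\|y\|\le4\}$, so these sets are at distance $d\ge\sqrt{\alpha n}/c$. We have $\bP_0(\hat y\in A_0)\ge1/2$. We also have $\bP_1(\hat y\in A_1\mid\rho,\sigma)\ge1/2$ when $\rho\ge\eta/2$.

Let $\mathcal B\in\cF_k$ be the event that $\hat y$ is at distance less than $d/2$ from $A_0$. L\'evy's concentration inequality on the sphere \cite{Led}, together with \eqref{eq:rho}, gives
\begin{equation}\label{eq:test}
\bP_0(\mathcal B^c)+\bP_1(\mathcal B)\le e^{-\alpha M/c}.
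\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:W}, the density of $\bP_1$ with respect to $\bP_0$ on $\cF_r$ is $e^{X_r-X_r^\circ}$. Let $L_k$ be the density on $\cF_k$. Proposition~\ref{prop:rec}(a) with $x'=1$ gives $X_k-X_k^\circ\le\log L_k$. Apply it again, with $x'=1-\eta$, to the steps before $k$, and use Jensen's inequality in $z_1$. We obtain
\[
\E X_1-\E X_1^\circ\le\frac1{1-\eta}\log\bE_0L_k^{1-\eta}.
\]
By H\"older's inequality on $\mathcal B$ and on $\mathcal B^c$, and then by \eqref{eq:test},
\[
\bE_0L_k^{1-\eta}\le\bP_1(\mathcal B)^{1-\eta}+\bP_0(\mathcal B^c)^\eta\le e^{-\alpha M/c}.
\]
Hence $\psi_N(\tau)-\psi_M^\circ(\tau)=\frac2M(\E X_1^\circ-\E X_1)\ge\alpha/c$. This completes the proof of Theorem~\ref{theo:frames}.
\end{proof}

\appendix
\section{Elementary Facts}\label{app}

\begin{proposition}\label{prop:xi}
Assume \eqref{eq:K}.

\textup{(a)} If $0\preceq A\preceq B\preceq Q$, then $0\preceq\bxi'(A)\preceq\bxi'(B)$ and $0\le\Xi(A)\le\Xi(B)$. Moreover, $\|\bxi'(Q)\|+\Xi(Q)\le c$.

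\textup{(b)} If $R$ and $R'$ have entries in $[-1,1]$ and operator norm at most $K$, then $|\Xi(R)-\Xi(R')|\le c\|R-R'\|_\star$.
\end{proposition}

\begin{proof}
(a) The inequalities for $\bxi'$ follow from the Schur product theorem. Those for $\Xi$ follow by integrating its gradient along a segment. The Schur product theorem also gives $D\circ Q\preceq K\,D\circ I$ for $D\succeq0$. Taking $D=\beta_p\beta_p^\T\circ Q^{\circ(p-2)}$ bounds $\|\bxi'(Q)\|$. Finally, $\Xi(Q)\le\frac1n\la\bxi'(Q),Q\ra$.

(b) For $p\ge3$ and $s,s'\in[-1,1]$, we have $|s^p-s'^p|\le p(s^2+s'^2)|s-s'|$. Each row of $R$ and of $R'$ has length at most $K$. Therefore
\[
\sum_{i,j}|R_{ij}^p-R_{ij}'^p|\le2pK^2\sum_i\max_j|R_{ij}-R'_{ij}| .
\]
Multiply by $\frac1n\max_j\beta_p(j)^2$ and sum over $p$.
\end{proof}

\begin{proposition}\label{prop:rec}
\textup{(a)} Let $X_j$ and $X_j'$ solve \eqref{eq:rec} with two terminal conditions, and let $\bP$ be the tilted measure for $X$. If $0<x\le x_j\le x'$ for $k\le j<l$, then
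\[
\frac1x\log\bE\big[e^{x(X_l'-X_l)}\mid\cF_k\big]\le X_k'-X_k\le\frac1{x'}\log\bE\big[e^{x'(X_l'-X_l)}\mid\cF_k\big].
\]

\textup{(b)} Let $X_r=\log\int e^{V(y_r,\sigma)}d\lambda(\sigma)$. Let $\nu$ be a law of $(z_1,\dots,z_r,\sigma)$ under which $z_1$ has its original law and the terms below are finite. Then
\[
\E X_1\ge\E_\nu V(y_r,\sigma)-\sum_{k<r}\frac{\KL_k}{x_k}-\KL_\sigma .
\]
Here $\KL_k$ is the mean relative entropy of the law of $z_{k+1}$ given $z_1,\dots,z_k$, with respect to its original law. The term $\KL_\sigma$ is that of the law of $\sigma$ given all the fields, with respect to $\lambda$. Equality holds for the tilted measure.
\end{proposition}

\begin{proof}
For (a), the recursion gives $X_j'-X_j=\frac1{x_j}\log\bE[e^{x_j(X'_{j+1}-X_{j+1})}\mid\cF_j]$. The right side is nondecreasing in the parameter $x_j$ when the measure is held fixed, and we iterate. For (b), apply the Gibbs variational principle to $X_r$ and then to each step of \eqref{eq:rec}.
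\end{proof}

\end{document}
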